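# The Approximation Ratio of Greedy Gromov-Wasserstein Graph Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Pair Coarsening (GPC) shrinks a measure network by repeatedly merging the two nodes that add the least Gromov-Wasserstein distortion. We ask how far from optimal the result can be. Let $\gamma=\log_2(3/2)\approx0.585$. We prove that when GPC reduces any network from $N$ to $M$ nodes, its squared distortion is $O((N-M)^\gamma)$ times that of the best $M$-node network, even if the competitor may split mass. Node-weighted bipartite graphs attain this bound, so at every fixed coarsening level the worst-case ratio is $\Theta(N^\gamma)$. The proof also applies to Ward's method for $k$-means, and shows that the lower bound of Großwendt, Röglin and Schmidt is tight as a function of the number of weighted points. The $k$-means variant of GPC is worse, with ratio $\Theta(N)$.

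## 1. Introduction

Learning from a large graph is expensive, and a common remedy is to replace it with a small graph whose nodes stand for groups of original nodes. The Gromov-Wasserstein (GW) distance [1, 2] compares networks of different sizes, so it can measure what this replacement loses. It has been used in this way for sketching [3], coarsening [4, 5] and quantization [6].

Taveras, Segarra and Uribe [5] introduced two coarsening algorithms built on the distortion caused by merging one pair of nodes. Greedy Pair Coarsening (GPC) always performs the cheapest merge. Its faster variant, KGPC, runs $k$-means on the matrix of pair distortions. They show that GPC is optimal as long as lossless merges exist, and that it recovers a sufficiently well separated partition. *We ask what these algorithms guarantee on an arbitrary network.*

Greedy merging was used earlier for graph summarization by LeFevre and Terzi [7]. Riondato, García-Soriano and Bonchi [8] obtained a constant-factor approximation by a different algorithm, which clusters the rows of the adjacency matrix. The closest relative of GPC is Ward's method [9] for points in Euclidean space. Großwendt, Röglin and Schmidt [10] bounded its ratio on the line and on well separated inputs. They also gave a hypercube instance with $2^d$ clusters and ratio $\Omega((3/2)^d)$. We know of no published upper bound on arbitrary inputs for either Ward's method or GPC.

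Two ideas from other greedy algorithms appear below. As in the analysis of reverse greedy [11], we bound each step in terms of the number of steps remaining. The exponent $1+\gamma=\log_23$ arises because costs can triple when sizes double, as it does in bounds for complete linkage [12]. GPC has an additional difficulty: each merge averages columns as well as rows, so it changes the distances between the other nodes.

Our contributions are the following.

1. We bound the distortion of GPC at every stopping point, for all networks, and give graphs that match the bound up to a constant factor.
2. We deduce that the worst-case ratio of Ward's method on $N$ weighted points is $\Theta(N^\gamma)$.
3. We show that the worst-case ratio of KGPC under the uniform measure is $\Theta(N)$.

## 2. Preliminaries

**Measure Networks:** A network $G=(V,S,\mu)$ has $N=|V|$ nodes, a real weight matrix $S=(s_{ij})$, and a probability measure $\mu$ of full support. We do not assume that $S$ is symmetric. A coupling $\pi$ of $G$ with $G'=(V',S',\mu')$ has distortion
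$$\operatorname{dis}^2(\pi)=\sum_{i,j,a,b}(s_{ij}-s'_{ab})^2\,\pi_{ia}\pi_{jb},$$
and $d_{GW}^2(G,G')$ is the minimum of this quantity over couplings. Two nodes are *twins* if they have equal rows and equal columns.

**Coarsening and Sketching:** View $S$ as the operator $(Sf)(i)=\sum_j\mu_js_{ij}f(j)$ on $L^2(\mu)$. Its Hilbert-Schmidt norm is given by $\|S\|^2=\sum_{i,j}\mu_i\mu_js_{ij}^2$. For a partition $\mathcal P$ of $V$, let $P$ be the orthogonal projection that averages over its blocks. The coarsening objective of [5] is
$$D(\mathcal P)=\|S-PSP\|^2=\|S\|^2-\|PSP\|^2 .$$
This is the squared distortion of the coupling that sends each node to its block. It does not decrease when blocks merge. Put
$$\operatorname{opt}_M(G)=\min_{|\mathcal P|=M}D(\mathcal P),\qquad \operatorname{sk}_M(G)=\inf_{|V'|=M}d^2_{GW}(G,G').$$
The sketching optimum $\operatorname{sk}_M$ allows mass splitting, so $\operatorname{sk}_M\le\operatorname{opt}_M$.

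**Profiles:** The *profile* of node $i$ is its row together with its column, $x_i=(s_{i\cdot},s_{\cdot i})\in L^2(\mu)\oplus L^2(\mu)$. Let $x_A$ be the $\mu$-weighted mean of the profiles in $A\subseteq V$. The $k$-means cost of a partition is
$$\operatorname{km}_x(\mathcal P)=\sum_{C\in\mathcal P}\sum_{i\in C}\mu_i\|x_i-x_C\|^2=\sum_{C\in\mathcal P}\sum_{\{i,j\}\subseteq C}\frac{\mu_i\mu_j}{\mu(C)}\|x_i-x_j\|^2. \tag{1}$$
A partition also defines the seminorm $\|(f,f')\|_{\mathcal P}^2=\|Pf\|^2+\|Pf'\|^2$, which can only decrease when blocks merge. The *Ward cost* of two disjoint sets in this seminorm is
$$\Delta_{\mathcal P}(A,B)=\frac{\mu(A)\mu(B)}{\mu(A)+\mu(B)}\,\|x_A-x_B\|_{\mathcal P}^2 .$$

## 3. Approximation Ratios for Gromov-Wasserstein Coarsening

We state the results here and prove them in Appendix A.

### 3.1. Greedy Pair Coarsening (GPC)

GPC starts from the partition $\mathcal P_N$ into singletons. It forms $\mathcal P_{j-1}$ by merging the two blocks of $\mathcal P_j$ that minimize $D(\mathcal P_{j-1})$. Our results hold however ties are broken.

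**Proposition 1.** *There is an absolute constant $K$ such that, for every $N$-node network $G$ and all $1\le M\le m<N$,*
$$D(\mathcal P_m)\le K\left(\frac{N-M}{m-M+1}\right)^{\gamma}\operatorname{sk}_M(G).$$
*In particular, $D(\mathcal P_M)\le K(N-M)^\gamma\operatorname{opt}_M(G)$.*

Thus a large ratio can only come from the last merges. While a fixed fraction of the $N-M$ merges remains, the distortion is $O(\operatorname{sk}_M)$. Moreover, GPC first merges all twins at no cost, so $N$ may be replaced by the number of twin classes whenever that number exceeds $m$.

The whole trade-off is attained.

**Proposition 2.** *For each $d\ge1$ there is a node-weighted bipartite graph $G_d$ with a $0/1$ adjacency matrix and $N=2^{d+1}+d+1$ nodes such that, with $M=N-2^d$,*
$$D(\mathcal P_m)\ge\frac14\left(\frac{N-M}{m-M}\right)^{\gamma}\operatorname{opt}_M(G_d)>0\qquad\text{for } m-M\in\{1,2,4,\dots,2^{d-1}\}.$$
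*Moreover, for all $1\le M<N$, some $N$-node network has $D(\mathcal P_M)/\operatorname{opt}_M=\Omega(\min\{M,N-M\}^\gamma)$.*

The worst-case ratio is therefore $\Theta(N^\gamma)$ whenever $M/N$ stays away from $0$ and $1$. This covers all the coarsening levels, from 15% to 85%, tested in [5].

To prove Proposition 1, we treat the largest merge cost so far as a clock and fix $M$ nearly optimal centers. A block places a load on each center that is close to it, and the greedy rule keeps the total load on each center at most one. A block can avoid loading any center for a while, because two blocks of cost $t$ that merge at time $t$ form a block of cost $3t$. We show that, up to constants, nothing beats this tripling. Each block present at time $T$ has either carried a unit load on average, or pays for the shortfall at a rate of order $T^{\log_32}$ from a total budget of $2(N-M)$.

### 3.2. Ward's Method

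Ward's method takes weighted points $x_1,\dots,x_N$ in a Euclidean space and greedily merges clusters to minimize $\operatorname{km}_x$.

**Proposition 3.** *In every dimension, and for all $1\le M\le m<N$, Ward's partitions satisfy*
$$\operatorname{km}_x(\mathcal P_m)\le K\left(\frac{N-M}{m-M+1}\right)^{\gamma}\min_{|\mathcal P|=M}\operatorname{km}_x(\mathcal P).$$
*The worst-case ratio over all sets of $N$ weighted points and all $m=M$ is $\Theta(N^\gamma)$.*

The lower bound is due to [10]. Our contribution is the matching upper bound.

### 3.3. $k$-means Greedy Pair Coarsening (KGPC)

Let $H_{ij}^2$ be the value of $D$ when only $i$ and $j$ are merged, with $H_{ij}\ge0$ and $H_{ii}=0$. KGPC applies $k$-means to the rows of $H$. As in [5], we take $\mu$ uniform. We assume that the $k$-means step is solved exactly, so that any loss comes from the representation $H$.

**Proposition 4.** *The output of KGPC satisfies $D\le 8N\operatorname{opt}_M(G)$. Already for $M=3$, there are symmetric networks on which $D/\operatorname{opt}_M=\Omega(N)$.*

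## 4. Extremal Graphs

The graph $G_d$ realizes a variant of the hypercube of [10] inside a network. Masses are given before normalization, which only rescales $D$.

**Construction:** For each $\sigma\in\{0,1\}^d$ there is a *light node* $v_\sigma$ of mass $1$ and an *anchor* $a_\sigma$ of mass $W=3^{d+1}$. There are also *coordinate nodes* $y_0,\dots,y_d$, where $y_j$ has mass $w_j=3^j2^{d-j}$. The node $y_0$ is adjacent to every anchor. For $j\ge1$, the node $y_j$ is adjacent to $v_\sigma$ and $a_\sigma$ exactly when $\sigma_j=1$. There are no other edges.

It is cheap to merge each $v_\sigma$ with $a_\sigma$. GPC instead collapses the cube of light nodes one direction at a time. Each round has half as many merges as the previous one, and each merge costs three times as much.

**Uniform Measure:** All masses are integers, so we may replace each node by that many twins. This gives a simple graph with the uniform measure and $N'=\Theta(6^d)$ nodes. GPC first reduces it to $G_d$, so its ratio on this graph is $\Omega((3/2)^d)=\Omega(N'^{\,0.226})$.

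## 5. Discussion

We determined the worst-case order of the approximation ratio for both algorithms of [5], and for Ward's method on weighted points. The constant $K$ from our proof is enormous, so Proposition 1 gives a growth rate and not a usable numerical certificate.

Our bounds for GPC do not match when $M$ is much smaller than $N$. For simple graphs with the uniform measure, they match in terms of the number of twin classes. In terms of the number of nodes of such graphs, they only place the exponent between $0.226$ and $0.585$.

## A. Proofs of the Propositions

Throughout, $p=\log_32=0.6309\ldots$, so $1/p=1+\gamma$.

### A.1. Proof of Proposition 1

Write $\|\cdot\|_j$ and $\Delta_j$ for the seminorm and Ward cost of $\mathcal P_j$. Let $\delta_j=D(\mathcal P_{j-1})-D(\mathcal P_j)$. If this step merges $A$ and $B$, then Lemma 1(a) below and the greedy rule give
$$\Delta_{j-1}(A,B)\le\delta_j\le\Delta_j(A',B')\quad\text{for all distinct }A',B'\in\mathcal P_j. \tag{2}$$

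Take a partition into $M$ blocks that minimizes $\operatorname{km}_x$. In each block, choose as *center* a node whose profile is nearest to the block mean. Let $Z$ be the set of centers, let $\zeta(i)$ be the center of the block of $i$, and put $o_i=\mu_i\|x_i-x_{\zeta(i)}\|^2$. Replacing means by these centers at most doubles the cost, so Lemma 1(c) gives
$$\sum_io_i\le2\min_{|\mathcal P|=M}\operatorname{km}_x(\mathcal P)\le4\operatorname{sk}_M(G).$$

We claim that there is an absolute constant $R$ such that, for every $\tau>\sum_io_i/(N-M)$,
$$\delta_m\le R\,\tau\left(\frac{N-M}{m-M}\right)^{1+\gamma}\qquad(M<m\le N). \tag{3}$$
Since $\sum_{r\ge n}r^{-1-\gamma}\le3n^{-\gamma}$, summing (3) proves the proposition with $K=12R$. The proof of (3) uses only (2) and the fact that the seminorms are Euclidean and non-increasing along the run.

**The clock:** Fix $m$, and rescale the profiles so that $\tau=1$. Put $t_{N+1}=0$ and $t_j=\max\{1,\delta_N,\dots,\delta_j\}$ for $m\le j\le N$. Let $T=t_m$. We call $\mathcal P_j$ *current* during $(t_{j+1},t_j]$. If $\mathcal P_j$ is current at a time $u>1$, then $\delta_j=t_j\ge u$.

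From now on a *block* is a member of one of $\mathcal P_N,\dots,\mathcal P_m$. Suppose that $C$ belongs exactly to $\mathcal P_j,\dots,\mathcal P_l$, where $j\ge l$. Then $C$ is *born* at $t_{j+1}$, *dies* at $t_l$, and is *alive* on the possibly empty interval $(t_{j+1},t_l]$. Using the seminorm $\|\cdot\|_j$ of its birth, define for $z\in Z$
$$\lambda^C_z=\frac{\mu(C\cap\zeta^{-1}(z))}{\mu(C)},\qquad e^C_z=\mu(C)\|x_z-x_C\|_j^2,\qquad c_C=\sum_z\lambda^C_ze^C_z,$$
$$\beta_C=\sum_z\lambda_z^Cx_z-x_C,\qquad b_C=\mu(C)\|\beta_C\|_j^2 .$$
By convexity, $b_C\le c_C$. For a singleton, $b_{\{i\}}=c_{\{i\}}=o_i$.

**Loads and budgets:** The *load* of $C$ at a time $u>1$ is
$$\ell_C(u)=\sum_{z\in Z}\left(1-e_z^C/u\right)_+ .$$
For $0<u\le1$ only singletons are alive, and we set $\ell_{\{i\}}(u)=1$ if $i\in Z$ and $0$ otherwise. Let $L_C(u)$ be the total load of the blocks that are contained in $C$ and alive at $u$.

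Give node $i$ the *budget* $\eta_i=0$ if $i\in Z$, and $\eta_i=1+o_i$ otherwise. Write $\eta(C)=\sum_{i\in C}\eta_i$. Then $o_i\le\eta_i$ and $\eta(V)\le2(N-M)$.

**Counting:** Let $R$ be the constant of Lemma 5. If $T<R$, then (3) is immediate. Otherwise, sum the inequality of Lemma 5 over the $m$ blocks of $\mathcal P_m$. By Lemma 2 the loads contribute at most $M$, so
$$m\le M+(R/T)^p(N-M).$$
Since $\delta_m\le T$, this gives (3). $\square$

**Lemma 1.**

*(a) If $\mathcal P'$ arises from $\mathcal P$ by merging $A$ and $B$, then $D(\mathcal P')-D(\mathcal P)=\frac12\big(\Delta_{\mathcal P}(A,B)+\Delta_{\mathcal P'}(A,B)\big)$.*

*(b) $D(\mathcal P)\le\operatorname{km}_x(\mathcal P)\le2D(\mathcal P)$.*

*(c) $\min_{|\mathcal P|=M}\operatorname{km}_x(\mathcal P)\le2\operatorname{sk}_M(G)$.*

Part (b) is a form of the comparison used in [8].

*Proof.* (a) Let $\psi$ be the unit vector in the direction of $\mathbf 1_A/\mu(A)-\mathbf 1_B/\mu(B)$. Then $P=P'+\psi\psi^*$. Splitting $PSP$ into four orthogonal parts gives
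$$D(\mathcal P')-D(\mathcal P)=\|P'S\psi\|^2+\|P'S^*\psi\|^2+\langle\psi,S\psi\rangle^2 .$$
The first two terms add up to $\Delta_{\mathcal P'}(A,B)$. Also, $\Delta_{\mathcal P}(A,B)=\Delta_{\mathcal P'}(A,B)+2\langle\psi,S\psi\rangle^2$.

(b) With $Q=I-P$, we have $D=\|QSP\|^2+\|PSQ\|^2+\|QSQ\|^2$ and $\operatorname{km}_x=\|QS\|^2+\|SQ\|^2=D+\|QSQ\|^2$.

(c) Given $G'$ and $\pi$, put $f_a(j)=\sum_b\pi_{jb}s'_{ab}/\mu_j$ and $f'_a(j)=\sum_b\pi_{jb}s'_{ba}/\mu_j$. Jensen's inequality, applied to rows and to columns, gives
$$\sum_{i,a}\pi_{ia}\|x_i-(f_a,f'_a)\|^2\le2\operatorname{dis}^2(\pi).$$
Assign each node to a nearest point $(f_a,f_a')$, and refine the partition if it has fewer than $M$ blocks. $\square$

**Lemma 2.** *At every time $u\in(0,T]$, the blocks alive at $u$ have total load at most $M$.*

*Proof.* This is clear for $u\le1$. Let $u>1$, and let $\mathcal P_j$ be current. Fix $z\in Z$. Suppose that $n\ge1$ blocks of $\mathcal P_j$ have $e_z^C<u$, and let $w$ be their total mass. Summing over these blocks and using the variance identity in (1),
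$$\sum_Ce^C_z\ge\sum_C\mu(C)\|x_C-x_z\|_j^2\ge\sum_{\{A,B\}}\frac{\mu(A)+\mu(B)}{w}\,\Delta_j(A,B)\ge(n-1)u .$$
The last step uses (2) and $\delta_j\ge u$. Hence $\sum_C(1-e_z^C/u)\le1$. Now sum over $z$. $\square$

**Lemma 3.** *Let $C$ be born at time $s$ from $A$ and $B$. Put $\theta=\mu(A)/\mu(C)$ and $\bar\theta=1-\theta$. Then:*

*(a) $\lambda^C=\theta\lambda^A+\bar\theta\lambda^B$, and $e^C_z\le e_z^A+e_z^B$ for all $z$.*

*(b) $\sqrt{b_C}\le\sqrt{\theta b_A}+\sqrt{\bar\theta b_B}$. In particular, $b_C\le b_A+b_B$.*

*(c) $\theta\sum_z\lambda^A_ze_z^C\le c_A+\bar\theta s+2\sqrt{sb_A}$, and symmetrically for $B$.*

*(d) $c_C\le c_A+c_B+s+2\sqrt{s(b_A+b_B-b_C)}$.*

*(e) $c_C+b_C\le(c_A+b_A)+(c_B+b_B)+2s$.*

*Proof.* Evaluate all quantities in the birth seminorm of $C$. This can only decrease the right-hand sides. Part (a) follows from the definitions and convexity. Part (b) follows from $\beta_C=\theta\beta_A+\bar\theta\beta_B$.

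Put $\xi=x_A-x_B$ and $w=\mu(C)\theta\bar\theta$. By (2), $w\|\xi\|^2\le s$. Since $x_A-x_C=\bar\theta\xi$ and $x_B-x_C=-\theta\xi$,
$$\theta\sum_z\lambda_z^Ae_z^C=c_A+\bar\theta w\|\xi\|^2+2w\langle\beta_A,\xi\rangle,\qquad
\bar\theta\sum_z\lambda_z^Be_z^C=c_B+\theta w\|\xi\|^2-2w\langle\beta_B,\xi\rangle .$$
Part (c) follows from Cauchy-Schwarz and $w\|\beta_A\|^2\le b_A$. For (d), add the two identities and use $w\|\beta_A-\beta_B\|^2=b_A+b_B-b_C$. Part (e) follows from (d) by the AM-GM inequality. $\square$

The next lemma determines the exponent.

**Lemma 4.** *There is an absolute constant $\Lambda\ge1$ such that, for every block $C$ and every $t\ge1$ between its birth and its death (inclusive),*
$$t^{p-1}(t+c_C)\le\Lambda\,\Psi(C,t),\qquad\text{where }\ \Psi(C,t)=\eta(C)+\int_0^tL_C(u)\,u^{p-1}\,du .$$

*Proof.* Let $g=2p/3=0.4206\ldots$ and $\Gamma(t)=2+g(t-3)-t^p$. This is the gap between $t^p$ and its tangent at $t=3$, so it is positive for $t\ne3$ and grows linearly. With $J=[2.9,3.1]$, it follows that
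$$\kappa_0:=\inf_{t\ge1,\ t\notin J}\min\{1,\Gamma(t)/t^p\}>0.$$
Fix $\varepsilon=10^{-4}$, $\kappa_1=\kappa_0/20$, $\kappa_2=\varepsilon\kappa_1/10$ and $K_1=100/\kappa_2$. Define
$$q_C=\sum_z(\lambda_z^C)^2,\qquad\omega_C(t)=\sum_z\lambda_z^C\min\{1,|1-e_z^C/t|\},$$
$$\Phi(C,t)=t^p\left[1-g+g\frac{c_C}t+\kappa_1\omega_C(t)+\kappa_2q_C+10\sqrt{\frac{b_C}t}+K_1\frac{b_C}t\right].$$
We will show that if $C$ is born at time $s$ from $A$ and $B$, and $t\ge s$, then
$$\Phi(C,t)\le\Phi(A,s)+\Phi(B,s)+2K_1\int_s^t\ell_C(u)\,u^{p-1}du. \tag{4}$$

**Why (4) suffices:** For a singleton, $\Phi(\{i\},t)=O(t^p+\eta_i)$. Moreover $\Psi(\{i\},t)\ge t^p/2$. Indeed, for $i\in Z$ the load is always at least $1$. For $i\notin Z$ it is at least $1/2$ after time $2\eta_i$, and $(2\eta_i)^p\le2\eta_i$. So $\Phi=O(\Psi)$ on singletons.

At a merge, $\Psi(C,t)=\Psi(A,s)+\Psi(B,s)+\int_s^t\ell_C(u)u^{p-1}du$. By induction, (4) gives $\Phi\le K_2\Psi$ for all blocks, with an absolute constant $K_2\ge2K_1$. The lemma follows because $\Phi(C,t)\ge g\,t^{p-1}(t+c_C)$.

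**Setting up (4):** Both (4) and Lemma 3 are homogeneous, so we may take $s=1$. Drop the index $C$, and write $\omega=\omega_C(t)$, $\omega_A=\omega_A(1)$ and $\omega_B=\omega_B(1)$. Put
$$h_z=(1-e_z/t)_+,\quad h=\Big(\sum_zh_z^2\Big)^{1/2},\quad v_-=\sum_z\lambda_zh_z,\quad v_+=\sum_z\lambda_z(e_z/t-1)_+,$$
$$\chi=1-1/t,\quad\bar b=b_A+b_B,\quad X=2\sqrt{\bar b-b},\quad E=c_A+c_B+1+X-c .$$
Lemma 3(d) gives $E\ge0$. Also,
$$c/t-1=v_+-v_-,\qquad \omega\le\min\{1,v_++v_-\},\qquad v_-\le\min\{1,h\sqrt q\}.$$

At $u=t(1-r)$ with $0\le r\le\chi$, we have $(1-e_z/u)_+\ge h_z-r$ and $u^{p-1}\ge t^{p-1}$. Integrating over $0\le r\le\chi h_z$ for each $z$ yields
$$2\int_1^t\ell_C(u)u^{p-1}du\ge\chi t^ph^2 .$$

Consider the right side of (4) minus its left side. The terms $1-g+gc/t$ of $\Phi$ contribute exactly
$$\Gamma(t)+g(t-t^p)(v_+-v_-)+gE-gX .$$
We claim that
$$\Gamma-g(t-t^p)v_-\ge\min\{\Gamma,t^p\}-4\chi t^pv_- .$$
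For $t\le2$ this follows from $g(t-t^p)\le t-1\le2\chi$. For $t\ge2$, note that $\Gamma-g(t-t^p)=2-3g-(1-g)t^p\ge-t^p$. The left side is then at least $(1-v_-)\Gamma-t^pv_-\ge\min\{\Gamma,t^p\}-2t^pv_-$, and $4\chi\ge2$.

It therefore suffices to prove $\Sigma_1+\Sigma_2\ge0$, where
$$\begin{aligned}
\Sigma_1={}&\min\{\Gamma,t^p\}+g(t-t^p)v_++gE+\chi t^p(K_1h^2-4v_-)\\
&+\kappa_1(\omega_A+\omega_B-t^p\omega)+\kappa_2(q_A+q_B-t^pq),\\
\Sigma_2={}&K_1(\bar b-t^{p-1}b)+10\big(\sqrt{b_A}+\sqrt{b_B}-t^{p-1/2}\sqrt b\big)-gX .
\end{aligned}$$

Put $\phi=1-t^{p-1}$. Since $p\le3/4$, we have $t^{p-1/2}-1\le t^{p-1/2}\phi\le t^{p/2}\phi$. The AM-GM inequality gives
$$gX\le\frac{K_1}2(\bar b-b)+\frac1{2K_1},\qquad 10\,t^{p/2}\phi\sqrt b\le\frac{K_1}2\phi b+\frac{50t^p}{K_1}.$$
Together with $\sqrt b\le\sqrt{b_A}+\sqrt{b_B}$ and $\bar b-t^{p-1}b=(\bar b-b)+\phi b\ge\phi\bar b$, these yield the first of the bounds
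$$\Sigma_2\ge\frac{K_1}2\phi\bar b-\frac{51t^p}{K_1},\qquad 5v_-\le\frac{K_1}2h^2+\frac{13q}{K_1}. \tag{5}$$
The second follows from $v_-\le h\sqrt q$ and AM-GM.

**Case 1: $t\notin J$.** By (5), $\Sigma_1+\Sigma_2\ge t^p(\kappa_0-\kappa_1-\kappa_2-64/K_1)\ge0$.

In the remaining cases $t\in J$. Then $t^p\le2.05$, $g(t-t^p)\ge0.39$, $\chi t^p\ge1$ and $\phi\ge0.3$. In particular, $\kappa_1t^p\omega\le0.11v_++\chi t^pv_-$. Using (5) and $13/K_1\le\kappa_2/2$, we obtain
$$\Sigma_1\ge\tfrac14v_++gE+\tfrac12K_1h^2+\kappa_1(\omega_A+\omega_B)+\kappa_2\big(q_A+q_B-\tfrac32t^pq\big). \tag{6}$$

**Case 2: $t\in J$, and one of $v_+,\ E,\ h^2,\ \omega_A+\omega_B,\ \bar b$ is at least $\varepsilon$.** By (5) and (6),
$$\Sigma_1+\Sigma_2\ge\kappa_1\varepsilon-4\kappa_2-105/K_1\ge0.$$

**Case 3: $t\in J$, and all five quantities are less than $\varepsilon$.** We show that the merge is balanced and that $A$ and $B$ use essentially different centers.

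Since $h<0.01$, every $z$ has $e_z\ge0.99t$. Since $c_B\ge1-\omega_B$,
$$c_A=c+E-X-1-c_B\le t-2+0.001 .$$
Lemma 3(c) now gives $0.99t\,\theta\le t-1-\theta+0.021$, so $\theta\le0.55$. By symmetry, $\bar\theta\le0.55$.

By Lemma 3(a), every $z$ has $\max\{e_z^A,e_z^B\}\ge1.4$. Hence $\sum_z\lambda_z^A\lambda_z^B\le2.5(\omega_A+\omega_B)$, and
$$q\le0.55^2(q_A+q_B)+1.25(\omega_A+\omega_B).$$
Thus $\frac32t^pq\le q_A+q_B+4(\omega_A+\omega_B)$, and (6) gives $\Sigma_1\ge0$.

Finally, $t^{p-1/2}\le1.17$, so Lemma 3(b) gives $t^{p-1/2}\sqrt b\le0.9(\sqrt{b_A}+\sqrt{b_B})$. Since $gX\le\sqrt{b_A}+\sqrt{b_B}$, we also get $\Sigma_2\ge0$. $\square$

The counting step cannot afford the factor $\Lambda$ in front of the load, because $m-M$ may be tiny compared with $M$. We remove this factor by averaging over a long range of times.

**Lemma 5.** *There is an absolute constant $R$ with the following property. If $T\ge R$, there is a probability measure $\nu$ on $(0,T]$ such that every $C\in\mathcal P_m$ satisfies*
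$$\int L_C\,d\nu+\tfrac12(R/T)^p\,\eta(C)\ge1 .$$

*Proof.* Set $\alpha=1/(18\Lambda)$, $\ln R=32\Lambda/(p\alpha^2)$ and $T_0=T/R\ge1$. Let $d\nu=f(u)u^{p-1}du$, where
$$f(u)=f_0:=\frac{\alpha p}{4T_0^p}\quad\text{on }(0,T_0],\qquad f(u)=\frac{1-\alpha/4}{u^p\ln R}\quad\text{on }(T_0,T].$$
The two pieces have masses $\alpha/4$ and $1-\alpha/4$, and $f$ is non-increasing. So for any block $B$ and time $t$ as in Lemma 4,
$$f(t)\,t^{p-1}(t+c_B)\le\Lambda\Big(f_0\eta(B)+\int_0^tL_B\,d\nu\Big). \tag{7}$$
Since $15f_0\le\frac12(R/T)^p$, it suffices to prove
$$\int L_C\,d\nu+15f_0\eta(C)\ge1. \tag{8}$$

**Case 1: $\lambda_z^C\ge1-\alpha$ for some $z$.** Descend from $C$, always to a child with the larger value of $\lambda_z$. This gives blocks $\{i\}=C_0\subset\dots\subset C_n=C$, all with $\lambda_z\ge1-\alpha$. Say that $C_l=C_{l-1}\cup B_l$ is born at time $s_l$.

For $A=C_j$ we have
$$\lambda^A_z(x_z-x_A)=\beta_A-\sum_{z'\ne z}\lambda^A_{z'}(x_{z'}-x_A).$$
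By Cauchy-Schwarz, $(1-\alpha)\sqrt{e_z^A}\le\sqrt{b_A}+\sqrt{\alpha c_A}$, so $e_z^A\le3b_A+3\alpha c_A$. Lemma 3(b) gives $b_A\le\eta(C)$, and Lemma 3(e) gives $c_A\le2o_i+2\sum_{l\le j}(s_l+c_{B_l})$. Therefore
$$e_z^{C_j}\le4\eta(C)+6\alpha\sum_{l\le j}(s_l+c_{B_l}).$$

At each time $u\in(0,T]$ exactly one $C_j$ is alive, and $s_l<u$ for all $l\le j$. Its load is at least $1-\eta(C)$ if $u\le1$, and at least $1-e_z^{C_j}/u$ otherwise. Moreover,
$$\nu((0,1])\le2f_0,\qquad\int_s^T\frac{d\nu(u)}u\le\frac{f(s)s^{p-1}}{1-p}\le3f(s)s^{p-1}.$$
So the blocks $C_j$ contribute at least
$$1-14f_0\eta(C)-18\alpha\sum_lf(s_l)s_l^{p-1}(s_l+c_{B_l})$$
to $\int L_C\,d\nu$. By (7) and $18\alpha\Lambda=1$, the last term subtracted is at most $f_0\eta(C)+\sum_l\int_0^{s_l}L_{B_l}\,d\nu$. These integrals are exactly the contribution of the remaining blocks inside $C$. This proves (8).

**Case 2: $\lambda_z^C<1-\alpha$ for all $z$.** Suppose that (8) fails. Let $\mathcal A$ be the partition of $C$ into the blocks alive at $T_0$. Summing (7) over $\mathcal A$ gives
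$$\sum_{A\in\mathcal A}(1+c_A/T_0)\le\frac{\Lambda}{f_0T_0^p}=\frac{4\Lambda}{\alpha p}.$$
Let $s_l\ge T_0$ be the times of the $|\mathcal A|-1$ subsequent merges inside $C$. For $u\in(T_0,T]$, let $c(u)$ be the sum of $c_B$ over the blocks $B\subseteq C$ alive at $u$. Lemma 3(e) gives $c(u)\le2\sum_{A\in\mathcal A}c_A+2\sum_{s_l<u}s_l$. Hence
$$\int_{T_0}^T\frac{c(u)}{u^2}\,du\le2\sum_{A\in\mathcal A}(1+c_A/T_0)\le\frac{8\Lambda}{\alpha p}.$$

Every block satisfies $\ell_B(u)\ge(1-c_B/u)_+/\max_z\lambda_z^B$. If at least two blocks inside $C$ are alive at $u$, this gives $L_C(u)\ge2-c(u)/u$. Otherwise $C$ itself is alive, and $L_C(u)\ge(1+\alpha)(1-c(u)/u)$. In both situations $L_C(u)\ge1+\alpha-2c(u)/u$. Integrating over $(T_0,T]$,
$$\int L_C\,d\nu\ge\Big(1-\frac\alpha4\Big)(1+\alpha)-\frac{16\Lambda}{\alpha p\ln R}=1+\frac{\alpha-\alpha^2}4\ge1 .$$
This contradicts the failure of (8). $\square$

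### A.2. Proof of Proposition 2

Suppose that the coordinate nodes are still singletons. Let $A,B$ be two other blocks, and let $\bar s_{Aj}$ be the mean weight between $A$ and $y_j$. By Lemma 1(a), merging $A$ and $B$ costs
$$\frac{2\mu(A)\mu(B)}{\mu(A)+\mu(B)}\sum_{j=0}^dw_j(\bar s_{Aj}-\bar s_{Bj})^2. \tag{9}$$
Merging every $v_\sigma$ with $a_\sigma$ shows that $\operatorname{opt}_M\le2^d\cdot2w_0=2\cdot4^d$. There are no twins, so $\operatorname{opt}_M>0$.

A *$j$-face* is a set of $2^j$ light nodes that agree in coordinates $j+1,\dots,d$. Suppose that the light nodes are partitioned into $(j-1)$-faces and $j$-faces, with at least one of the former, and that all other nodes are singletons. Then two of the $(j-1)$-faces form a $j$-face. By (9), merging them costs $2^{j-1}w_j=2^{d-1}3^j$. Every other kind of merge costs strictly more:

- Any other two faces differ in a coordinate beyond $j$, and cost at least $2^{j-1}w_{j+1}$.
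- For a face and an anchor, the sum in (9) is at least $w_0+\frac14\sum_{1\le i<j}w_i=\frac12w_j+\frac14w_0$. The cost is therefore at least
$$2^{j-1}w_j\,\frac{1+2^{j-1}/3^j}{1+2^{j-1}/W}>2^{j-1}w_j .$$
- Two anchors cost at least $Ww_1>2^{d-1}3^d$.
- The row of a coordinate node differs from that of any other block by $1$ at $2^{d-1}$ or more anchors, and so does its column. All masses are at least $1$, so the Ward cost is at least $2^{d-1}W$. By Lemma 1(a), the merge costs at least $2^{d-2}W>2^{d-1}3^d$.

By induction, GPC forms all $1$-faces, then all $2$-faces, and so on. After round $j$ there are $m=M+2^{d-j}$ blocks, and
$$D(\mathcal P_m)=\sum_{i=1}^j2^{d-i}\,2^{d-1}3^i=\tfrac32\,4^d\big((3/2)^j-1\big)\ge\tfrac14(3/2)^j\operatorname{opt}_M .$$
Since $(3/2)^j=((N-M)/(m-M))^\gamma$, this is the first assertion.

For general $N$ and $M$ we may assume $\min\{M,N-M\}\ge4$. Take the largest $d$ with $2^{d+1}\le\min\{M,N-M\}$. Add to $G_d$ exactly $M-(2^d+d+1)$ isolated nodes carrying self-loops of very large weight. Then split one node into twins until there are $N$ nodes. GPC first merges the twins. If the loop weights are large enough, it then performs the $d$ rounds above and reaches $M+1$ blocks. Hence $D(\mathcal P_M)\ge D(\mathcal P_{M+1})\ge\frac14(3/2)^d\operatorname{opt}_M$. $\square$

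### A.3. Proof of Proposition 3

Let every $\|\cdot\|_j$ be the Euclidean norm, and let $\delta_j$ be the increase of $\operatorname{km}_x$ in Ward's step. Then (2) holds. Hence so does (3), and summing it gives the upper bound.

The lower bound of [10] can also be read off Section A.2. Take as points the profiles of the $2^{d+1}$ light nodes and anchors, with $M=2^d$. Their merge costs are given by (9), so the first three comparisons there apply unchanged. Duplicating points covers the other values of $N$. $\square$

### A.4. Proof of Proposition 4

Applying Lemma 1(b) to a single merge gives
$$H_{ij}^2\le\tfrac1{2N}\|x_i-x_j\|^2\le2H_{ij}^2. \tag{10}$$
Let $\tilde S$ be $S$ with the nodes $i$ and $j$ exchanged. The matrices $S$ and $\tilde S$ have the same average under the merge of $i$ and $j$, and both lie at distance $H_{ij}$ from it. So $\|S-\tilde S\|\le2H_{ij}$.

The map $S\mapsto H_{il}(S)$ is $1$-Lipschitz, and $H_{il}(\tilde S)=H_{jl}(S)$ for $l\ne i,j$. Hence $|H_{il}-H_{jl}|\le2H_{ij}$ for these $l$. For $l\in\{i,j\}$ the difference equals $H_{ij}$. By (10), the rows of $H$ satisfy
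$$\tfrac1{2N}\|x_i-x_j\|^2\le\sum_l(H_{il}-H_{jl})^2\le2\|x_i-x_j\|^2 .$$
Let $\operatorname{km}_H$ be the cost (1) for these rows. Let $\hat{\mathcal P}$ minimize it, and let $\mathcal P^*$ minimize $D$. Then
$$D(\hat{\mathcal P})\le\operatorname{km}_x(\hat{\mathcal P})\le2N\operatorname{km}_H(\hat{\mathcal P})\le2N\operatorname{km}_H(\mathcal P^*)\le4N\operatorname{km}_x(\mathcal P^*)\le8N\operatorname{opt}_M .$$

For the lower bound, let $N\ge4$. Take two nodes $a,b$, and split the others into sets $U,U'$ whose sizes differ by at most one. Put $s_{ab}=s_{ba}=1$, put $s_{ij}=\epsilon$ on $U\times U$, and let all other weights vanish. The partition $\mathcal Q=\{\{a\},\{b\},U\cup U'\}$ shows that $\operatorname{opt}_3\le\epsilon^2$. There are four twin classes, so $\operatorname{opt}_3>0$.

Rows $a$ and $b$ of $H$ differ only in two entries, each by $H_{ab}=1/N$. So $\operatorname{km}_H(\{\{a,b\},U,U'\})=N^{-3}$. For $i\in U$ and $j\in U'$, rows $i$ and $j$ differ by $H_{ij}$ in $N-2$ entries, and $H_{ij}^2=\Omega(\epsilon^2/N)$ by (10). Thus $\operatorname{km}_H(\mathcal Q)=\Omega(\epsilon^2)$.

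Choose $\epsilon^2$ to be a large constant times $N^{-3}$. Then KGPC does not return $\mathcal Q$, so it puts $a$ or $b$ in a block with another node. By (10) and the monotonicity of $D$, its distortion is at least $1/(2N^2)=\Omega(N)\operatorname{opt}_3$. $\square$
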